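# Efficient estimation in single-index regression with infinite Fisher information

Claude

*Autonomous unpublished manuscript*

## Abstract

In conditional single-index regression the law of the response depends on the covariates through one linear combination and an unknown link. Frontiers and vanishing variances can make the Fisher information infinite, and the classical efficiency bound is then void. We show that it is replaced by the Fisher information of the Bayes predictive link under a least favourable prior. This holds for any class of links with a power-type Hellinger modulus and an entropy bound, enlarged by a small Hellinger tolerance. The design is unknown, but regular on a window of index values. The minimax risk and the new bound dominate each other, with no loss of constants, after arbitrarily small changes of sample size, tolerance and window. The rate is faster than root-$n$, and the least favourable experiments are asymptotically mixed normal. For a Hellinger neighbourhood of an exponential frontier we obtain the minimax constant in closed form.

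## 1 Introduction

A conditional single-index model specifies the density of a response $Y$ given $X=(Z,W)\in\mathbb R^k\times\mathbb R$ as

$$f(y\mid X)=f_{T_\theta}(y),\qquad T_\theta=W+Z^\top\theta. \tag{1.1}$$

The link $f=(f_t)_{t\in\mathbb R}$ is an unknown measurable family of densities with respect to a $\sigma$-finite measure $\mu$. The design, that is the law $G$ of $X$, is also unknown. We estimate $\theta$ from i.i.d. observations.

Delecroix, Härdle and Hristache (2003) maximize a pseudo-likelihood built from leave-one-out kernel estimates of the link. They prove efficiency on a fixed trimming set for smooth positive links. Ma and Zhu (2013) treat several indices, and Xu, Jia, Chen and Chen (2026) quantify the cost of finite bandwidths for smooth models with independent errors. When the index is restricted to an interval $J$, the efficient information in (1.1) is

$$I(f)=\int_J i_f(t)\,\Omega(t)\,dt,\qquad i_f(t)=4\|\partial_t\sqrt{f_t}\|_{L^2(\mu)}^2,\qquad \Omega(t)=p(t)\operatorname{Cov}(Z\mid T_\theta=t), \tag{1.2}$$

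where $p$ is the density of $T_\theta$.

Using the whole conditional density should help most where this theory stops. The simulation model of Delecroix, Härdle and Hristache is an example. It has $f_t=N(t,t^2)$, so $i_f(t)=3/t^2$, and (1.2) is infinite when $J$ contains the origin. Frontier models with exponential errors are another.

Parametric problems of this kind have non-Gaussian limits; see Ibragimov and Has'minskii (1981) and Hirano and Porter (2003). Reiß and Selk (2017) obtain optimal rates and best unbiased estimators for linear functionals of a frontier. For location with an unknown symmetric density, Gupta, Lee and Price (2023) attain a smoothed Fisher information bound. Compton and Valiant (2025) attain two-point rates up to logarithms under shape constraints. We know of no efficiency bound for (1.1) with an unknown link and infinite information.

The object of this paper is to give one. Put a prior on the link, and let $\hat f$ be its posterior mean given about $n$ pairs $(T_\theta,Y)$. The predictive link $\hat f$ can have finite information even if no link in the model does. We prove that the minimax risk is that of the mixed normal law

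$$N\big(0,\{nI(\hat f)\}^{-1}\big)$$

under the least favourable prior, up to arbitrarily small changes of the problem. The assumptions are (A1)–(A4) below. The upper bound (Theorem 3.1) uses a cross-fitted pseudo-likelihood in which $\hat f$ replaces the kernel estimate. The lower bound (Theorem 4.1) shows that every prior on the class, after slight smoothing, gives a locally asymptotically mixed normal (LAMN) experiment at a suitable sample size.

For a convex class of links the bound reduces to a least Fisher information, as in Huber (1964). A ball around a pilot estimate is such a class, and corresponds to the structure-agnostic setting of Balakrishnan, Kennedy and Wasserman (2023). For a nonconvex class the bound also accounts for what can be learned about the link. In regular models the cost of this learning is of second order (Dalalyan, Golubev and Tsybakov, 2006). Here it determines the leading term.

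The key step, Lemma 3.2, adapts the idea that additional observations decorrelate a posterior (Montanari, 2008; Raghavendra and Tan, 2012). Smoothing, sample splitting and discretized one-step estimation are classical (Stone, 1975; Bickel, 1982; Le Cam and Yang, 2000).

The results have three limitations.

- The lower bound needs a Hellinger tolerance $\gamma\varepsilon_n$. Here $\varepsilon_n$ is a rate at which the link can be estimated, and $\gamma>0$ is arbitrarily small.
- We do not prove that the bound is continuous in the parameters of the problem. Exact equality holds at continuity points and in an integrated sense (Corollary 4.1).
- The estimator is explicit for each prior, but the uniformly good estimator comes from the minimax theorem. It is randomized and depends on the class and the loss.

## 2 Consistency of a preliminary estimator

For densities $a,b$ put $d(a,b)=\|\sqrt a-\sqrt b\|_{L^2(\mu)}$ and $a[\phi]=\int\phi a\,d\mu$. For links put

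$$H_J^2(f,f')=\int_Jd^2(f_t,f'_t)\,dt.$$

The interval $J$ enlarged by $s$ on each side is $J^s$, and $J'\Subset J$ means that $J'$ lies in the interior of $J$.

Fix $\alpha\in(0,2)$, $L\ge1$, compact intervals $J_0,J_1$ with $J_0^3\Subset J_1$, a class $\mathcal F$ of links, and a sequence $\varepsilon_n$. We assume the following throughout.

**(A1)** $\Theta\subset\mathbb R^k$ is compact, $|Z|\le L$ and $\operatorname{Cov}Z\succeq L^{-1}\mathrm{Id}$. The unit of the index is chosen so that $|Z^\top(\theta-\theta')|\le1$ for $\theta,\theta'\in\Theta$. The designs are dominated by a fixed $\sigma$-finite measure.

**(A2)** For all $\theta\in\Theta$ and $z$, the density of $T_\theta$ given $Z=z$ is $L$-Lipschitz on $J_1$, with values in $[1/L,L]$ there.

**(A3)** For $f\in\mathcal F$ and $|u|\le2$,

$$L^{-1}|u|^\alpha\le\int_{J_0}d^2(f_{t+u},f_t)\,dt\le\int_{J_1}d^2(f_{t+u},f_t)\,dt\le L|u|^\alpha.$$

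**(A4)** $\mathcal F$ is covered by $\exp(Ln\varepsilon_n^2)$ balls of $H_{J_1}$-radius $\varepsilon_n$. Moreover $\log n\le Ln\varepsilon_n^2$ and $\varepsilon_n\le n^{-1/L}$.

Write $\bar z(t)$ and $\Sigma(t)$ for the mean and covariance of $Z$ given $T_\theta=t$. Inside $J_1$, the functions $p,\bar z,\Sigma,\Omega$ are Lipschitz in $(t,\theta)$, and $\Omega$ is uniformly positive definite.

A *window* is a compact interval $J$ with $J_0^3\subset J\Subset J_1$. For $\gamma\ge0$, our model for the link is

$$\mathcal F_n(\gamma,J)=\Big\{f:\ \inf_{f^0\in\mathcal F}H_J(f,f^0)\le\gamma\varepsilon_n\Big\}.$$

Outside $J$ the link is arbitrary. Dropping the index $n$, define

$$r=\varepsilon^{2/\alpha},\qquad \delta=\frac r{\varepsilon\sqrt n},\qquad \rho=\eta r,\qquad \omega=\rho^{\alpha/2},$$

where $\eta>0$ is a constant chosen in each proof. Then

$$\delta=o(n^{-1/2}),\qquad \delta/\rho\asymp(\omega\sqrt n)^{-1}\to0,\qquad \rho/\omega\to0.$$

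Terms of order $\exp(-c_0/\rho)$ are smaller than every power of $n$. We call them negligible and omit them.

Let $K$ be the logistic density, so that $|K'|,|K''|\le K$, and let $K_\rho=\rho^{-1}K(\cdot/\rho)$. For a trial value $\vartheta$ put $T^\sharp=T_\vartheta+\rho V$, where $V\sim K$ is drawn independently. Let $f^\sharp_t$ be the density of $Y$ given $T^\sharp=t$.

We call a link *$\rho$-smooth* on $J$ if $t\mapsto f_t(y)$ is $C^2$ for every $y$, with $\rho\,\partial_tf=\sigma_ff$ and $\rho^2\partial_t^2f=\tau_ff$, where

$$|\sigma_f|+|\tau_f|\le C,\qquad \int_Jf_t[\sigma_f^2+\tau_f^2]\,dt\le C\omega^2. \tag{2.1}$$

In the next two lemmas, $J'\Subset J\Subset J_1$ are fixed intervals and $(\theta,f)$ is the true parameter. We write $T=T_\theta$ and $\Delta=\vartheta-\theta$, and suppose that $H_J(f,f^0)\le A\omega$ for some $f^0\in\mathcal F$. For large $n$, the constants may depend on $A$ but not on $\eta$. The proofs for this section are in the appendix.

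**Lemma 2.1** *(i) Let $|\Delta|\le A\delta$. The links $K_\rho*f$ and $f^\sharp$ are $\rho$-smooth on $J'$. Their $H_{J'}$-distance from $f^0$ is at most $(1+o(1))H_J(f,f^0)+C_0\omega$, where $C_0$ does not depend on $A$.*

*(ii) If $J_0\Subset J$, then $\int_Ji_f\ge c_0\,\omega^2/\rho^2$ for some $c_0>0$.*

Cut $J$ into $\lceil\sqrt{n\omega}\,\rceil$ equal bins. Given $N\asymp n$ observations, let $\bar Z_i$ be the mean of those $Z_j$ whose $T_{\vartheta j}$ lies in the same bin as $T_{\vartheta i}$. For a function $\sigma_t(y)$ vanishing for $t\notin J'$, define

$$S(\vartheta)=\frac1N\sum_{i:\,T_{\vartheta i}\in J}\sigma_{T_i^\sharp}(Y_i)\,(Z_i-\bar Z_i). \tag{2.2}$$

**Lemma 2.2** *Let $\sigma$ and $\vartheta$ be nonrandom, with*

$$|\sigma|\le A,\qquad \int_{J'}\big(|f_t[\sigma_t]|+f_t[\sigma_t^2]\big)dt\le A\omega^2. \tag{2.3}$$

*(i) Put $D=\int_{J'}\Omega(t)\,(K_\rho'*f)_t[\sigma_t]\,dt$. If $|\Delta|\le\rho$, then*

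$$|S(\vartheta)+D\Delta|\le C\omega^2\big(|\Delta|^2/\rho^2+|\Delta|\big)+U,\qquad U\ge0,\quad EU\le C\omega/\sqrt n.$$

*(ii) If $|\Delta|\le A\delta$, then*

$$S(\vartheta)=-\frac1\rho\int_{J'}\Omega(t)f_t^\sharp[\sigma\sigma_{f^\sharp}]\,dt\;\Delta+\frac1N\sum_i\xi_i+o_P(\omega/\sqrt n).$$

*Here $\xi_i$ is a bounded function of $(Z_i,Y_i,T_i,T_i^\sharp)$, with $E(\xi\mid Y,T,T^\sharp)=0$ and*

$$E\xi\xi^\top\preceq\int_{J'}\Omega(t)f_t^\sharp[\sigma^2]\,dt+o(\omega^2).$$

**Theorem 2.1** *For every window $J$ and $\gamma\ge0$ there is an estimator with $\bar\theta-\theta=O_P(\delta)$, uniformly over $\theta\in\Theta$, $f\in\mathcal F_n(\gamma,J)$ and the designs satisfying (A1)–(A2). Any fixed fraction of the sample suffices.*

## 3 Asymptotic distribution of the predictive estimator

Fix $c\in\mathbb R^k\setminus\{0\}$ and a bounded continuous loss $\ell\ge0$ that is a nondecreasing function of $|x|$. A *setting* $\mathsf s=(\lambda,\gamma,J)$ consists of $\lfloor\lambda n\rfloor$ observations and the model $\mathcal F_n(\gamma,J)$. We write $\mathsf s\prec\mathsf s'$ when $\mathsf s'$ is strictly harder:

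$$\lambda'<\lambda,\qquad\gamma'>\gamma,\qquad J'\Subset J.$$

Draw $f$ from a prior $\Pi$ on $\mathcal F_n(\gamma,J)$. Given $f$, draw a Poisson sample $\mathcal D$ of points $x=(t,y)$, $t\in J$, with intensity $\lambda n\,p(t)f_t(y)$. The predictive link is $\hat f=E(f\mid\mathcal D)$. With $\mathcal N$ an independent standard normal vector, define

$$B_n(\mathsf s;\theta,G)=\sup_\Pi E\,\ell\Big(\delta^{-1}c^\top\{\lambda nI(\hat f)\}^{-1/2}\mathcal N\Big). \tag{3.1}$$

The inverse is read as zero unless $t\mapsto\hat f_t^{1/2}$ is absolutely continuous on $J$ with finite information.

A posterior is again a prior. Hence the supremum (3.1) cannot increase when the intensity $\lambda np$ is raised, as one sees by conditioning on the additional points. Nor can it increase when the weight $\lambda n\Omega$ is raised. We refer to these facts as *monotonicity*. In particular, $\mathsf s\prec\mathsf s'$ implies $B_n(\mathsf s)\le B_n(\mathsf s')$.

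In the next two lemmas, proved in the appendix, $p$ may be any function on $J$ bounded above and away from zero. Put $P_f(dx)=p(t)f_t(y)\,dt\,\mu(dy)$, and let $\mathcal D=\{x_i\}$ have intensity $mP_f$.

**Lemma 3.1** *If $m\asymp n$, then $EH_J^2(\hat f,f)\le C\varepsilon^2$ and $I(\hat f)^{-1}=O_P(n\delta^2)$, uniformly over priors on $\mathcal F_n(\gamma,J)$.*

Let $\langle\cdot\rangle$ denote posterior expectation, and let $f'$ be a posterior draw independent of $f$ given $\mathcal D$. Write $\hat\sigma=\sigma_{\hat f}$. Then $\hat\sigma_i=\langle\sigma_f(x_i)\rangle$ is the leave-one-out predictive score at $x_i$. Split $\mathcal D$ at random into $M$ folds, and let $\hat\sigma^{-j}$ be computed without fold $j$.

**Lemma 3.2** *Let $0<\lambda_1<\lambda_2$. For every prior on links that satisfy (2.1) with a fixed constant, there is $m\in[\lambda_1n,\lambda_2n]$ with the following properties, uniformly in the prior.*

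*(i) $EP_f(\hat\sigma-\hat\sigma^{-j})^2\le C\omega^2/M$ for all large $M$.*

*(ii) For every bounded function $w(t)$, with $w_i=w(t_i)$, each of*

$$P_f(w\hat\sigma^2),\quad P_f(w\hat\sigma\sigma_f),\quad \frac1m\sum w_i\hat\sigma_i^2,\quad\frac1m\sum w_i\hat\sigma_i\sigma_f(x_i),\quad\frac1m\sum w_i\sigma_f(x_i)\sigma_{f'}(x_i)$$

*differs from $P_{\hat f}(w\hat\sigma^2)$ by $o(\omega^2)$ in $L^1$.*

Thus the predictive score satisfies the information identity under the true link, although it need not be close to the true score.

**Theorem 3.1** *Assume (A1)–(A4) and let $\mathsf s\prec\mathsf s'$. In the setting $\mathsf s$ there are randomized estimators $\hat t_n$, not depending on the design, such that*

$$\limsup_n\ \sup_{\theta\in\Theta,\ f\in\mathcal F_n(\gamma,J),\ G}\Big\{E\,\ell\big(\delta^{-1}(\hat t_n-c^\top\theta)\big)-B_n(\mathsf s';\theta,G)\Big\}\le0.$$

*Proof.* **Step 1: reduction to a prior.** The experiment is dominated, and estimates can be confined to a compact interval. Randomized estimators therefore form a convex compact set on which all risks are continuous and affine (Strasser, 1985). By the minimax theorem, it suffices to bound the average of the braces under an arbitrary sequence of finitely supported priors on $(\theta,f,G)$. The estimator may depend on the prior.

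**Step 2: preliminary estimates.** Choose $\lambda'<\lambda_1<\lambda_2<\lambda_3<\lambda$, and reserve $N\sim\lambda_3n$ observations. From half of the others compute $\bar\theta$ as in Theorem 2.1. From the other half compute histogram estimates $\bar p,\bar\Omega$ on $J'$, using the index $T_{\bar\theta}$ and about $n^{1/3}$ bins. For large $A$, the inequalities

$$|\bar\theta-\theta|\le A\delta,\qquad \sup_{J'}\big(|\bar p-p|+|\bar\Omega-\Omega|\big)\le n^{-1/4} \tag{3.2}$$

hold with probability arbitrarily close to one. Since $\ell$ is bounded, we may condition on the preliminary data and restrict the resulting posterior to (3.2). All bounds below are uniform in those data.

Take $\vartheta=\bar\theta$, and take $\eta$ so small that $C_0\eta^{\alpha/2}<(\gamma'-\gamma)/2$. By Lemma 2.1, the induced prior of $f^\sharp$ is carried by links in $\mathcal F_n(\gamma',J')$ that are $\rho$-smooth on $J'$. Choose $m$ by Lemma 3.2 for this prior, the function $\bar p$ and the window $J'$.

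**Step 3: training samples.** Split the reserved observations into $M$ equal folds. Subdivide the histogram bins into cells of width of order $n^{-2/3}$. For each fold and cell, draw a Poisson number with mean $(m/M)\int_{\rm cell}\bar p$. Retain that many pairs $(T_i^\sharp,Y_i)$ from the cell, in order of appearance. As $\lambda_2<\lambda_3$, all cells contain enough pairs with probability tending to one.

The density of $T^\sharp$ varies within a cell by a factor $1+O(n^{-2/3})$. Treating it as constant costs $O(n\cdot n^{-4/3})$ in squared Hellinger distance. Up to $o(1)$ in total variation, the retained pairs are therefore $M$ independent Poisson samples of intensity $(m/M)\bar pf^\sharp$.

**Step 4: the estimator.** Compute $\hat f$ and $\hat\sigma^{-j}$ from these samples. Let $S_j$ be (2.2) on the whole of fold $j$, with $\sigma=\hat\sigma^{-j}$. The one-step pseudo-likelihood estimator is

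$$\hat\theta=\bar\theta+\bar I^{-1}\frac1{M\rho}\sum_{j=1}^MS_j(\bar\theta),\qquad \bar I=\int_{J'}i_{\hat f}\,\bar\Omega\,dt. \tag{3.3}$$

By Lemma 3.1, $\bar I^{-1}=O_P(\rho^2/\omega^2)$.

Under its own predictive link, $\hat\sigma^{-j}$ is centred for every $t$. By convexity, its integrated second moment under that link is $O(\omega^2)$. Lemmas 2.1 and 3.1 and inequality (6.1) then give (2.3) with a constant that is $O_P(1)$. So Lemma 2.2(ii) applies, conditionally on the parameter and the other folds.

Write $o_*(1)$ for a term that tends to zero in probability as $n\to\infty$ and then $M\to\infty$. Apply Lemma 3.2 with $w$ running over the entries of $\bar\Omega/\bar p$. Averaged over $j$, both integrals in Lemma 2.2(ii) equal $\rho^2\bar I+o_*(\omega^2)$. The term in $\bar\theta-\theta$ therefore cancels in (3.3), and

$$\hat\theta-\theta=\bar I^{-1}\frac1{N\rho}\sum_i\xi_i+o_*(\delta). \tag{3.4}$$

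Now condition on the parameter, the Poisson numbers and all $(Y_i,T_i,T_i^\sharp)$. This fixes $\bar I$ and every $\hat\sigma^{-j}$. The $\xi_i$ of all folds are then independent, centred and bounded.

Chebyshev's inequality within each fold shows that the average of their conditional covariances is at most $\rho^2\bar I+o_*(\omega^2)$. Lindeberg's condition holds because $\omega\sqrt n\to\infty$. Thus the conditional law of $(\hat\theta-\theta)/\delta$ is asymptotically centred normal, with covariance at most $(N\delta^2\bar I)^{-1}+o_*(1)$.

**Step 5: the risk.** Up to a term vanishing in the iterated limit, the average risk of $c^\top\hat\theta$ is at most

$$E\,\ell\big(\delta^{-1}c^\top(N\bar I)^{-1/2}\mathcal N\big).$$

Every $(\theta,G)$ satisfying (3.2) has $m\bar p\ge\lambda'np$ and $N\bar\Omega\succeq\lambda'n\Omega$ for large $n$. By monotonicity, the last display is at most $B_n(\mathsf s';\theta,G)+o(1)$. ∎

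## 4 Efficiency of the predictive estimator

Fix a design $G$ and an interior point $\theta_0$ of $\Theta$, and write $B_n(\mathsf s)=B_n(\mathsf s;\theta_0,G)$. Let $a_n\to0$ with $a_n/\delta\to\infty$. The local minimax risk in the setting $\mathsf s$ is

$$R_n(\mathsf s)=\inf_{\hat t}\ \sup_{|\theta-\theta_0|\le a_n,\ f\in\mathcal F_n(\gamma,J)}E\,\ell\big(\delta^{-1}(\hat t-c^\top\theta)\big).$$

Here the estimator may be randomized and may use $G$ and $\theta_0$.

We use the LAMN minimax theorem (Le Cam and Yang, 2000, Chapter 6). Suppose that, for every $h$, the log-likelihood ratio equals $h^\top U_n-\frac12h^\top\mathcal J_nh+o_P(1)$. Suppose also that $(U_n,\mathcal J_n)\Rightarrow(\mathcal J^{1/2}\mathcal N,\mathcal J)$, with $\mathcal J$ positive definite and independent of $\mathcal N$. Then all estimators satisfy

$$\sup_A\liminf_n\sup_{|h|\le A}E_h\ell(\hat t-c^\top h)\ge E\ell(c^\top\mathcal J^{-1/2}\mathcal N).$$

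**Theorem 4.1** *Assume (A1)–(A4). If $\mathsf s\prec\mathsf s'$, then $B_n(\mathsf s)\le R_n(\mathsf s')+o(1)$.*

*Proof.* Take priors that attain $B_n(\mathsf s)$ up to $o(1)$, with $\mathcal D$ and $\hat f$ as in (3.1). Extend $p$ and $\bar z$ from $J$ to bounded Lipschitz functions on $\mathbb R$, with $p$ bounded away from zero.

**Step 1: smoothing the prior.** Fix a density $f^*$. Let $0\le\chi\le1$ equal one near $J'$ and have support in the interior of $J$, with $\sqrt\chi$ and $\sqrt{1-\chi}$ Lipschitz. Define the affine map

$$\mathcal Sf=K_\rho*f^\chi,\qquad f_t^\chi=\chi(t)f_t+(1-\chi(t))f^*.$$

The Hellinger distance of mixtures is at most that of the labelled mixtures. Hence

$$d^2(f^\chi_t,f^\chi_s)\le2\min\{\chi(t),\chi(s)\}\,d^2(f_t,f_s)+C|t-s|^2,\qquad i_{f^\chi}\le\chi i_f+C1_J. \tag{4.1}$$

As $\rho\le\omega$, the proof of Lemma 2.1 shows that $u=\mathcal Sf$ is $\rho$-smooth on $\mathbb R$. For small $\eta$ it lies in $\mathcal F_n((\gamma+\gamma')/2,J')$. Outside $J$ its distance from $f^*$ is negligible.

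Choose $\lambda'<\lambda_1<\lambda_2<\lambda$, and take $m$ from Lemma 3.2 for the prior of $u$ on $J$. Let $\tilde{\mathcal D}$ have intensity $mP_u$. Denote the score and the information of its predictive link by $\tilde\sigma$ and $\tilde I$. The proof of Lemma 3.1, applied on $J'$, gives $\tilde I^{-1}=O_P(\rho^2/\omega^2)$. By convexity, $\tilde I=O(\omega^2/\rho^2)$.

**Step 2: smoothing does not increase the information.** We can simulate $\tilde{\mathcal D}$ from $\mathcal D$ as follows.

1. Replace each response by a draw from $f^*$ with probability $1-\chi(t)$.
2. Add Poisson points of intensity $\lambda npf^*$ outside $J$.
3. Move each $t$ to $t'=t+\rho V$.
4. If $t'\in J$, keep the point with probability $\min\{1,mp(t')/(\lambda np(t))\}$. Otherwise discard it.

The truncation at one has negligible effect.

For a $\rho$-smooth link $v$ put

$$F(v)=\rho^{-2}\int_J\Omega(t)\,v_t[2\tilde\sigma\sigma_v-\tilde\sigma^2]\,dt.$$

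This is linear in $v$, and $F(v)\preceq I(v)$. Lemma 3.2 gives $F(u)=\tilde I+o(\omega^2/\rho^2)$ in $L^1$. Taking expectations given $(\mathcal D,\tilde{\mathcal D})$ yields

$$\tilde I\preceq I(\mathcal S\hat f)+o_P(\omega^2/\rho^2).$$

Convexity of Fisher information and (4.1) give $I(\mathcal S\hat f)\preceq(1+C\rho)I(\hat f)+C\,\mathrm{Id}$. Since $\omega/\rho\to\infty$ and $\lambda_2<\lambda$, we conclude that

$$m\tilde I\preceq\lambda nI(\hat f)\quad\text{with probability tending to one.} \tag{4.2}$$

**Step 3: a submodel.** For bounded $h$, take $\theta=\theta_0+\delta h$ and the link $t\mapsto u_{t-\delta h^\top\bar z(t)}$. Its distance from $u$ is $O(\delta\omega/\rho)=o(\varepsilon)$, so it belongs to $\mathcal F_n(\gamma',J')$. Give the statistician a Poisson($m$) number of observations. This exceeds $\lambda'n$ with probability tending to one.

Put $T=T_{\theta_0}$, $\zeta=Z-\bar z(T)$ and $\kappa=\delta/\rho$. The conditional density of $Y$ is $u_{T+\delta h^\top\zeta+O(\delta^2)}$. Replace it by

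$$u_T\,(1+\kappa h^\top\zeta\,\sigma_u)\quad\text{if }T\in J,\qquad f^*\quad\text{otherwise}.$$

By (2.1), $\int\|\partial_t^2\sqrt{u_t}\|^2dt\le C\omega^2/\rho^4$. Taylor's formula then bounds the squared Hellinger error for the whole sample by $Cn\kappa^4\omega^2=O(\kappa^2)$, uniformly in $u$. So we may work in the modified experiment.

**Step 4: the integrated likelihood.** Integrate $u$ with respect to its prior. Under $h=0$, the pairs $x_i=(T_i,Y_i)$ with $T_i\in J$ form a copy of $\tilde{\mathcal D}$. Given these pairs, the $\zeta_i$ are independent, centred and independent of $u$. The likelihood ratio is therefore

$$\langle L(\sigma_u)\rangle,\qquad L(s)=\prod_i(1+\kappa h^\top\zeta_is_i),$$

where $\sigma_u$ stands for the vector $(\sigma_u(x_i))_i$. We show that it equals $L(\langle\sigma_u\rangle)+o_P(1)$.

With $w_i=h^\top\Sigma(T_i)h$, expectation over the $\zeta_i$ gives

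$$E_\zeta L(s)L(s')=\prod_i(1+\kappa^2w_is_is_i'). \tag{4.3}$$

Put $\mathcal J_n=m\delta^2\tilde I$, and let $u,u'$ be independent posterior draws. By Lemma 3.2(ii), (4.3) equals $\exp(h^\top\mathcal J_nh)+o_P(1)$ for each of the pairs

$$(\sigma_u,\sigma_{u'}),\qquad(\sigma_u,\langle\sigma_u\rangle),\qquad(\langle\sigma_u\rangle,\langle\sigma_u\rangle).$$

Let $1_u$ be the indicator of $\kappa^2\sum_i\sigma_u(x_i)^2\le C_1$. For large $C_1$, Chebyshev's inequality gives $E1_u\to1$. Since $E_\zeta L=1$, inserting $1_u$ changes the likelihood ratio by $o(1)$ in $L^1$.

With these indicators, (4.3) is bounded in terms of $\kappa^2\sum_i\langle\sigma_u(x_i)\rangle^2$, which is $O_P(1)$. Expanding the square now gives

$$E_\zeta\big\{\langle1_uL(\sigma_u)\rangle-L(\langle\sigma_u\rangle)\big\}^2=o_P(1),$$

as required.

Put $U_n=\kappa\sum_i\zeta_i\langle\sigma_u(x_i)\rangle$. Its summands are $O(\kappa)$, and its conditional covariance is $\mathcal J_n+o_P(1)$. Hence

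$$\log L(\langle\sigma_u\rangle)=h^\top U_n-\tfrac12h^\top\mathcal J_nh+o_P(1).$$

Both $\mathcal J_n$ and its inverse are tight. By the conditional Lindeberg theorem, every subsequence has a further subsequence along which the experiment is LAMN. The minimax theorem and (4.2) give

$$R_n(\mathsf s')\ge E\ell(c^\top\mathcal J_n^{-1/2}\mathcal N)-o(1)\ge B_n(\mathsf s)-o(1).\qquad∎$$

**Corollary 4.1** *Assume (A1)–(A4). Whenever $\mathsf s_-\prec\mathsf s\prec\mathsf s_+$,*

$$B_n(\mathsf s_-)-o(1)\le R_n(\mathsf s)\le B_n(\mathsf s_+)+o(1). \tag{4.4}$$

*If $B_n$ converges near $\mathsf s$ to a function $B$ that is continuous at $\mathsf s$, then $R_n(\mathsf s)\to B(\mathsf s)$. Without any continuity assumption, every $\prec$-increasing family $(\mathsf s_x)_{0\le x\le1}$ satisfies*

$$\int_0^1|R_n(\mathsf s_x)-B_n(\mathsf s_x)|\,dx\to0.$$

*Proof.* The left side of (4.4) is Theorem 4.1. For the right side, apply Theorem 3.1 with a setting between $\mathsf s$ and $\mathsf s_+$, and use monotonicity to replace $\theta$ by $\theta_0$. The second assertion follows at once.

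For the third, $x\mapsto B_n(\mathsf s_x)$ is monotone, so

$$\int_z^{1-z}\{B_n(\mathsf s_{x+z})-B_n(\mathsf s_{x-z})\}\,dx\le2z\sup\ell.$$

Use (4.4) and bounded convergence, and then let $z\to0$. ∎

## 5 Examples

**An unknown frontier.** Let $Y=g(T_\theta)+e$, with $e$ standard exponential. Suppose that $1/2\le g'\le2$ and that $g(t)-t$ ranges over a Hölder ball of order $\beta\ge1$. Assumptions (A3)–(A4) hold with

$$\alpha=1,\qquad\varepsilon_n^2=n^{-\beta/(\beta+1)},\qquad\delta=n^{-(2\beta+1)/(2\beta+2)}.$$

This is the exponent found by Reiß and Selk (2017) for linear functionals. Every link in the class has infinite information. Nevertheless $\liminf B_n(\lambda,0,J)>0$ if $\ell$ is positive away from zero. So the lower bound does not vanish as the tolerance decreases.

To see this, put $b=n^{-1/(\beta+1)}$ and $a=c_0b^\beta$ with $c_0$ small, and take

$$g(t)=t+\sum_jv_j\psi(t/b-j).$$

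Here $0\le\psi\le1$ is smooth, is supported in $[-1,1]$, and equals one on $[-1/2,1/2]$. The $v_j$ are independent, with density $\pi_0(v)=a^{-1}\cos^2(\pi v/2a)$ on $[-a,a]$ and distribution function $\Pi_0$.

For $|t/b-j|<1/2$, reveal all coefficients except $v_j$. By convexity this can only increase the expected information. The posterior of $v_j$ is then

$$\pi_1(v)\propto\pi_0(v)\exp(\Lambda v)1\{v\le v^*\},\qquad\Lambda=\sum_i\psi(t_i/b-j).$$

The predictive density is a translate of the convolution $q$ of $\pi_1$ with the exponential density. We have $q'=\pi_1-q$ and $\pi_1/q\le\exp\{2a(1+\Lambda)\}\pi_0/\Pi_0$. Given the $t_i$, the mean of $\pi_1$ is $\pi_0$. Since $anb=c_0$,

$$Ei_{\hat f}(t)\le4E\exp\{2a(1+\Lambda)\}\int\pi_0^2/\Pi_0\le C/a.$$

Thus $n\delta^2I(\hat f)=O_P(1)$, which proves the claim.

**A frontier known approximately.** Let $\mathcal F=\{f^0\}$ be a single exponential frontier, with $g\in C^2$ and $g'>0$. Then $\delta=\varepsilon_n/\sqrt n$.

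**Proposition 5.1** *For $\gamma>0$, $J_0^3\Subset J$ and any $\varepsilon_n$ allowed by (A4),*

$$R_n(1,\gamma,J)\to E\ell(s\mathcal N_1),\qquad s=\frac{2\gamma}{\min_{a^\top c=1}\int_J\{a^\top\Omega(t)a\}^{1/2}g'(t)\,dt}.$$

*Proof.* A Hellinger ball is convex, so point priors suffice in (3.1). Also $c^\top I^{-1}c=1/\min_{a^\top c=1}a^\top Ia$, where $a$ can be confined to a compact set. Put $w=a^\top\Omega a$ and $Q=\int_J\sqrt w\,g'$. By Corollary 4.1 it is enough to show that

$$\inf_{H_J(f,f^0)\le z}\int_Jw\,i_f\sim\frac{Q^2}{4z^2}\qquad(z\to0).$$

For the lower bound, let $v=\sqrt f-\sqrt{f^0}$. Take a smooth $0\le\chi\le\sqrt w$ supported inside $J$. For fixed $y$, the function $v$ jumps by one at $t_y=g^{-1}(y)$. The squares of its two limits there add up to at least $1/2$, so

$$\chi(t_y)/2\le\int_{J\setminus\{t_y\}}|\partial_t(\chi v^2)|\,dt.$$

Integration in $y$ and the Cauchy–Schwarz inequality give $\frac12\int\chi g'\le z(\int wi_f)^{1/2}+C_\chi z$. Let $z\to0$ and then $\chi\uparrow\sqrt w$.

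For the upper bound, put $x=y-g(t)$ and $b(t)=b_0\sqrt{w(t)}\,g'(t)$. Take $\sqrt{f_t(y)}\propto\exp(-x_+/2)\Psi(x/b(t))$, where $\Psi$ is the Laplace distribution function. Since $\int\Psi'^2=\int(\Psi-1_{(0,\infty)})^2=1/4$, we get

$$d^2(f_t,f_t^0)=b(t)/4+O(b_0^2),\qquad i_f(t)=g'(t)^2/b(t)+O(1).$$

Hence $H_J^2\sim b_0Q/4$ and $\int wi_f\sim Q/b_0$. ∎

**A vanishing variance.** For $f_t=N(t,t^2)$, the quantity $d^2(f_{t+u},f_t)$ is a bounded function of $t/u$ that decays like $(u/t)^2$. So (A3) holds with $\alpha=1$ when $0$ is interior to $J_0$. Our theorems therefore cover the simulation model of Delecroix, Härdle and Hristache, once observations with large $|Z|$ are discarded. If this link is known to Hellinger accuracy $\varepsilon_n$, the rate in our theorems is $\varepsilon_n/\sqrt n$. It reaches $\sqrt{\log n}/n$ at the smallest $\varepsilon_n$ allowed by (A4).

## 6 Appendix

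For $|\phi|\le A$, the Cauchy–Schwarz inequality gives

$$|b[\phi]-a[\phi]|\le2d(a,b)\,a[\phi^2]^{1/2}+Ad^2(a,b),\qquad b[\phi^2]\le2a[\phi^2]+2A^2d^2(a,b). \tag{6.1}$$

Put $\bar K_\rho(u)=\rho^{-1}\exp(-|u|/2\rho)$. If $H_J(f,f^0)\le A\omega$, then (A3) and the triangle inequality give

$$\iint_{J\times J}\bar K_\rho(t-s)\,d^2(f_t,f_s)\,ds\,dt\le C\omega^2. \tag{6.2}$$

We also use the following property of $\rho$-estimators (Baraud and Birgé, 2018). Given $N$ i.i.d. observations with law $P$ and a finite set $\mathcal Q$ of laws, there is a selection $\hat Q\in\mathcal Q$ such that, for all $z\ge1$,

$$\Pr\Big\{d^2(\hat Q,P)>C\Big(\min_{Q\in\mathcal Q}d^2(Q,P)+\frac{\log|\mathcal Q|+z}N\Big)\Big\}\le\exp(-z). \tag{6.3}$$

The selection uses only likelihood ratios. For conditional densities it therefore does not require the design.

**Proof of Lemma 2.1.** Both links have the form $\tilde f_t=\int f_s\,k(t,ds)$, with negligible mass outside $J$ when $t\in J'$. For $f^\sharp$, the density of the kernel is

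$$k(t,s)=E\{K_\rho(t-s-Z^\top\Delta)\mid T=s\}\,p(s)/p^\sharp(t),$$

where $p^\sharp$ is the density of $T^\sharp$. On $J'$, $p^\sharp$ is Lipschitz and equals $p+O(\rho)$. Hence

$$|k(t,s)-K_\rho(t-s)|+\rho|\partial_tk(t,s)-K'_\rho(t-s)|\le o(1)\bar K_\rho(t-s). \tag{6.4}$$

Joint convexity of $d^2$ gives $H_{J'}(\tilde f,\tilde f^0)\le(1+o(1))H_J(f,f^0)$. Together with (A3), it also gives $H_{J'}(\tilde f^0,f^0)\le C_0\omega$.

For $j=1,2$ we have $\rho^j\partial_t^jk=l_jk$, with $l_j$ bounded and $\int l_j\,k(t,ds)=0$. So $\sigma_{\tilde f}$ and $\tau_{\tilde f}$ are bounded, and

$$(\rho^j\partial_t^j\tilde f_t)^2=\Big\{\int l_j(f_s-\tilde f_t)\,k(t,ds)\Big\}^2\le C\tilde f_t\int\big(\sqrt{f_s}-\tilde f_t^{1/2}\big)^2k(t,ds).$$

Divide by $\tilde f_t$ and integrate. Convexity and (6.2) give (2.1).

For (ii), assumption (A3) gives

$$L^{-1/2}u^{\alpha/2}-2A\omega\le\Big(\int_{J_0}d^2(f_{t+u},f_t)\,dt\Big)^{1/2}\le\frac u2\Big(\int_Ji_f\Big)^{1/2}.$$

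Take $u$ to be a large multiple of $\rho$. ∎

**Proof of Lemma 2.2.** From (2.3), (6.1) and (6.2),

$$\iint_{J'\times J}\bar K_\rho(t-s)\big(|f_s[\sigma_t]|+f_s[\sigma_t^2]\big)\,dt\,ds\le C\omega^2. \tag{6.5}$$

Hence $\psi=\sigma_{T^\sharp}(Y)$ satisfies $E\psi^2+E|E(\psi\mid X)|\le C\omega^2$.

Let $b$ be the bin of $T_\vartheta$, and let $b_n\asymp(n\omega)^{-1/2}$ be its width. Write $\psi_b,z_b$ for the conditional means of $\psi,Z$ in that bin. Write $N_b,\bar\psi_b,\bar Z_b$ for the bin count and the empirical means. Then

$$S(\vartheta)=\frac1N\sum_i(\psi_i-\psi_{b_i})(Z_i-z_{b_i})-\frac1N\sum_bN_b(\bar\psi_b-\psi_b)(\bar Z_b-z_b).$$

By the Cauchy–Schwarz inequality, the second term has $L^1$ norm at most

$$CN^{-1}\sum_b\operatorname{Var}(\psi\mid b)^{1/2}\le C\omega/(nb_n)=O(\omega^{3/2}/\sqrt n).$$

The summands of the first term have second moment $O(\omega^2)$. Since $|z_b-\bar z(T)|\le C(b_n+|\Delta|)$, their mean is

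$$E\{\psi(Z-\bar z(T))\}+O\big(\omega^2(b_n+|\Delta|)\big).$$

The expectation here equals

$$\iint f_s[\sigma_t]\,E\{K_\rho(t-s-Z^\top\Delta)(Z-\bar z(s))\mid T=s\}\,p(s)\,ds\,dt.$$

Expand $K_\rho$ in $\Delta$. The constant term vanishes, and the linear term is

$$-\iint f_s[\sigma_t]K'_\rho(t-s)\Omega(s)\,ds\,dt\;\Delta.$$

By (6.5), the remainder is $O(\omega^2|\Delta|^2/\rho^2)$, and replacing $\Omega(s)$ by $\Omega(t)$ costs $O(\omega^2|\Delta|)$. This proves (i).

If $|\Delta|\le A\delta$, all these remainders are $o(\omega/\sqrt n)$. By (6.4) and (6.5), we may also replace $K'_\rho*f$ by $\partial_tf^\sharp$ in $D$. Let $b^*$ be the bin of $T$, with $\psi_{b^*}=0$ outside $J$, and put

$$\xi=(\psi-\psi_{b^*})\{Z-E(Z\mid Y,T,T^\sharp)\}.$$

The law of $Z$ given $(Y,T,T^\sharp)$ has density $1+O(\delta/\rho)$ with respect to its law given $T$, because $\log K$ is Lipschitz. The labels $b$ and $b^*$ differ only when $T$ is within $O(\delta)$ of a bin edge, so

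$$E(\psi_b-\psi_{b^*})^2\le C\delta\sum_b\psi_b^2\le C\omega^2\delta/b_n=o(\omega^2).$$

Thus $\xi$ differs from $(\psi-\psi_b)(Z-z_b)$ by $o(\omega)$ in $L^2$. This gives the expansion in (ii).

Finally, $\Sigma$ is constant on each bin up to $o(1)$, and centring within bins reduces second moments. Hence $E\xi\xi^\top\preceq E\{\psi^2\Sigma(T)\}+o(\omega^2)$. By (6.5), $\Sigma(T)$ can be replaced by $\Sigma(T^\sharp)$, which gives the stated bound. ∎

**Proof of Theorem 2.1.** Fix $\theta_*\in\Theta$. In the first half of the sample, erase $Y$ unless $T_{\theta_*}\in J_0^2$. For every $\vartheta\in\Theta$, the retained observations have $T_\vartheta\in J_0^3$, and they include all those with $T_\vartheta\in J_0^1$.

Apply (6.3) to the product of an $r$-net of $\Theta$ and a $2\varepsilon$-net of $\mathcal F$. By (A4), the logarithm of its size is $O(n\varepsilon^2)$. Let $(\theta^1,f^1)$ be the selected pair, put $\Delta=\theta^1-\theta$, and take $f^0\in\mathcal F$ with $H_J(f,f^0)\le(\gamma+1)\varepsilon$. With probability tending to one,

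$$E_Z\int_{J_0^1}d^2(f^1_t,f^0_{t-Z^\top\Delta})\,dt\le C\varepsilon^2.$$

For an independent copy $\tilde Z$ of $Z$, the triangle inequality and (A3) give $E|(Z-\tilde Z)^\top\Delta|^\alpha\le C\varepsilon^2$. By (A1), $|\Delta|\le C_1r$. It follows that $H_{J_0^1}(f^1,f)\le C_1\varepsilon$.

On the second half of the sample use (2.2), with the intervals $J_0^{1/2}\Subset J_0^1$, the score $\sigma=\sigma_{K_\rho*f^1}$ and a large $\eta$. Condition (2.3) holds with a constant independent of $\eta$.

If $f$ were equal to $f^1$, Lemma 2.1 would place the eigenvalues of the symmetric matrix $\rho D/\omega^2$ in a fixed compact subset of $(0,\infty)$. By (6.1), passing to the true $f$ changes this matrix by $O(\eta^{-\alpha/2})$.

Take $\eta$ large and a small constant $\kappa_0$. By Lemma 2.2(i), the map

$$\vartheta\mapsto\vartheta+\kappa_0\rho\,\omega^{-2}S(\vartheta)$$

turns an error $|\Delta|\le C_1r$ into one of at most $(1-3c_1)|\Delta|+U_\vartheta$. Here $c_1>0$ and $EU_\vartheta=O(\delta)$.

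Put $r_j=C_1r(1-c_1)^j$ and iterate from $\theta^1$. Round the $j$th iterate to a cubic grid of mesh $c_1r_j/\sqrt k$, and stop when $r_j\le\delta$. An error of at most $r_j$ is followed by one of at most $r_{j+1}$, unless $U_\vartheta>c_1r_j$ at one of a bounded number of points. That event has probability $O(\delta/r_j)$.

These probabilities sum to $O(1/A)$ over the steps with $r_j\ge A\delta$. By the same finite-grid argument, the remaining $O(\log A)$ steps preserve an error of order $O_P(\delta)$. ∎

**Proof of Lemma 3.1.** Condition on the number of points, and apply (6.3) to a net of $\mathcal F$. This gives an estimator $\check f$ with $EH_J^2(\check f,f)\le C\varepsilon^2$. By convexity, $H_J^2(\hat f,\check f)\le\langle H_J^2(f,\check f)\rangle$, which proves the first claim. Thus $\hat f$ is within $O_P(\varepsilon)$ of $\mathcal F$, and Lemma 2.1(ii) gives the second. ∎

**Proof of Lemma 3.2.** *Choice of $m$.* Bayes' formula gives

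$$\hat\sigma_{\mathcal D}(x)=\langle\sigma_f(x)\rangle_{\mathcal D+x}.$$

For nested samples $\mathcal D_v$ of intensity $vP_f$, the predictive score at a fresh observation is therefore a martingale in $v$. Put $\Phi(v)=EP_f\hat\sigma_{\mathcal D_v}^2$. Then $\Phi\le C_2\omega^2$, and for $v\le m$,

$$\Phi(m)-\Phi(v)=EP_f(\hat\sigma_{\mathcal D_m}-\hat\sigma_{\mathcal D_v})^2.$$

Let $m$ minimize $\Phi(v)-2C_2\omega^2v/\{(\lambda_2-\lambda_1)n\}$ on $[\lambda_1n,\lambda_2n]$. Comparison with the right endpoint shows that $m$ lies in the upper half of this interval. Moreover,

$$\Phi(m)-\Phi(v)\le C\omega^2(m-v)/n\qquad(\lambda_1n\le v\le m).$$

Taking $v=m(1-1/M)$ proves (i).

Put $\Gamma(x,x')=\hat\sigma_{\mathcal D+x'}(x)-\hat\sigma_{\mathcal D}(x)$. The derivative formula for Poisson expectations (Last and Penrose, 2017) and the orthogonality of martingale increments give

$$E\iint\Gamma^2\,dP_f\,dP_f=\Phi'(m)\le C\omega^2/n. \tag{6.6}$$

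*Posterior covariances.* Write $x'=(t',y')$, and take posterior moments given $\mathcal D+x+x'$. Differentiation gives

$$\rho\,\partial_{t'}\Gamma=\operatorname{Cov}\big(\sigma_f(x),\sigma_f(x')\big),$$

$$\rho^2\partial_{t'}^2\Gamma=\operatorname{Cov}\big(\sigma_f(x),\tau_f(x')\big)-2\langle\sigma_f(x')\rangle\,\rho\,\partial_{t'}\Gamma.$$

With $q_f=\sigma_f^2+\tau_f^2$, the square of the second expression is at most $C\langle q_f(x)\rangle\langle q_f(x')\rangle$. The Mecke formula and Jensen's inequality then give

$$E\iint(\rho^2\partial_{t'}^2\Gamma)^2\,dP_f\,dP_f\le\frac C{m^2}E\Big(\sum_iq_f(x_i)\Big)^2\le C\omega^4. \tag{6.7}$$

On an interval of length between $\rho$ and $2\rho$, the interpolation inequality

$$\int(\rho\phi')^2\le z\int(\rho^2\phi'')^2+Cz^{-1}\int\phi^2$$

holds for $0<z\le1$. Given $\mathcal D$, the measure $E(P_f\otimes P_f\mid\mathcal D)$ has density $p(t)p(t')\langle f(x)f(x')\rangle_{\mathcal D}$. By (2.1), this density varies by a bounded factor as $t'$ runs over such an interval.

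We may therefore apply the inequality to $t'\mapsto\Gamma$, sum over a partition of $J$, and integrate. With $z=(\omega\sqrt n)^{-1}$, (6.6) and (6.7) yield

$$E\iint(\rho\,\partial_{t'}\Gamma)^2\,dP_f\,dP_f\le C\omega^3/\sqrt n=o(\omega^4).$$

Let $\mathsf C$ be the posterior covariance matrix of $(\sigma_f(x_i))_i$ given $\mathcal D$. By the Mecke formula, the last display controls its off-diagonal entries. The diagonal contributes $O(n\omega^2)$ to the expected squared Frobenius norm. Hence

$$E\|\mathsf C\|_F^2=o(n^2\omega^4). \tag{6.8}$$

*Proof of (ii).* Put $e_i=\sigma_f(x_i)-\hat\sigma_i$ and $e_i'=\sigma_{f'}(x_i)-\hat\sigma_i$. Then

$$\Big\langle\Big(\sum w_ie_ie_i'\Big)^2\Big\rangle\le C\|\mathsf C\|_F^2,\qquad\Big\langle\Big(\sum w_i\hat\sigma_ie_i\Big)^2\Big\rangle\le C\|\mathsf C\|_F\sum\hat\sigma_i^2.$$

By (6.8), the three empirical averages in (ii) agree up to $o(\omega^2)$ in $L^1$.

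Next, the Mecke formula and (i) give

$$E\sum_j\sum_{i\in\text{fold }j}\big(\hat\sigma_i-\hat\sigma^{-j}(x_i)\big)^2\le Cm\omega^2/M.$$

Given $f$, fold $j$ is independent of $\hat\sigma^{-j}$. Replace $\hat\sigma_i$ by $\hat\sigma^{-j}(x_i)$, bound the variance within each fold, and apply (i) again. This shows that the first two empirical averages differ from $P_f(w\hat\sigma^2)$ and $P_f(w\hat\sigma\sigma_f)$ by at most

$$C\big(\omega^2/\sqrt M+\omega\sqrt{M/n}\big)$$

in $L^1$. Taking $M\asymp\omega\sqrt n$ makes this $o(\omega^2)$.

In particular, $P_f(w\hat\sigma^2)$ is within $o(\omega^2)$ in $L^1$ of a function of $\mathcal D$. It is therefore within $o(\omega^2)$ of its conditional expectation given $\mathcal D$, which is $P_{\hat f}(w\hat\sigma^2)$. ∎
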